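# An Exact Characterisation of Convergence in Peer-to-Peer Database Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franconi, Kuper, Lopatenko and Serafini obtain the certain answers of a peer-to-peer (p2p) database system by $\omega$ rounds of a consequence operator, with an argument that assumes finitely many local models. We study how many rounds are needed over a fixed domain, for arbitrary first order nodes and finitely many first order rules. A system with $s$ rules of arity at most $r$ that mentions $d$ constants converges within $s(d+r)^r$ rounds, and we find the exact worst case. We then allow stored data forming a countably infinite structure of finite signature, and prove a trichotomy for finitely axiomatised systems over it. Finitely many rounds suffice for every system if and only if the structure is $\omega$-categorical. The first $\omega$ rounds suffice if and only if it is recursively saturated. Otherwise every ordinal up to and including $\omega_1^{CK}$ occurs, already with two nodes. Finally, for languages with countably many predicates, we determine exactly the domains over which the original characterisation is valid.

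## 1 Introduction

How long does it take for the data in a p2p database system to stop moving? In the framework of Franconi, Kuper, Lopatenko and Serafini [8], each node is a first order theory, and a coordination rule passes on a tuple when its body holds in all the current models of the source nodes. One round of this process is an application of an operator $T$. The main theorem of [8] (Theorem 8 there) says that the certain answers can be read off $T^\omega(M_0)$, where $M_0$ collects the models of the local theories. The supporting lemma assumes that there are finitely many such models. Over an infinite domain, a single unconstrained unary predicate already violates this assumption.

An example shows what can happen. Let the domain consist of the days $0,1,2,\dots$, each named by a constant. An insurer $DB_1$ stores $\texttt{Covered}(0)$ and the calendar facts $\texttt{Next}(k,k+1)$ for all $k$. A bank $DB_2$ is initially empty. The rules are:

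$\quad 1:\exists y\,(\texttt{Covered}(y)\wedge\texttt{Next}(y,x))\Rightarrow 2:\texttt{Renewed}(x)$

$\quad 2:\texttt{Renewed}(x)\Rightarrow 1:\texttt{Covered}(x)$

$\quad 1:\forall y\,\texttt{Covered}(y)\Rightarrow 2:\texttt{Permanent}$

The insurer learns $\texttt{Covered}(k)$ after $2k$ rounds. The body of the last rule therefore becomes known only in the limit. So $\texttt{Permanent}$ is a certain answer, but it is not known in the intersection of the finite iterates of $T$.

We replace the characterisation of [8] by three results. None of them restricts the topology of the network or the formulas in the rules.

- **A polynomial bound in place of $\omega$** (Theorem 12). A system in the sense of [8] that mentions $d$ constants and has $s$ rules of arity at most $r$ converges within $s(d+r)^r$ rounds, over any domain. For $s\ge2$ we compute the exact worst case.
- **A trichotomy** (Theorem 9, our main theorem). Suppose that the stored data form a countably infinite structure $\mathfrak A$ of finite signature, and that the nodes have finitely many further axioms. All such systems converge in finitely many rounds exactly when $\mathfrak A$ is $\omega$-categorical, and within $\omega$ rounds exactly when $\mathfrak A$ is recursively saturated. If one of them needs more than $\omega$ rounds, then every ordinal $\le\omega_1^{CK}$ is needed by some two-node system over the same data. For computable $\mathfrak A$ no other ordinal occurs.
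- **The exact range of the original theorem** (Theorem 14). Fix a domain $\Delta$ and constants $C\subseteq\Delta$, of any cardinalities. Then $\omega$ rounds give the certain answers of all systems with countably many predicates if and only if $C$ is finite or $|\Delta\setminus C|\ge|C|$.

Later work on this semantics obtains termination by restricting the rules. Calvanese et al. [5] prove decidability for arbitrarily connected peers with decidable schemas and conjunctive mappings. Motik and Rosati [16] use a safety condition for the related MKNF rules. Roelofsen [18] studies the corresponding iteration for propositional multi-context systems. Ghidini and Serafini [9] give a complete calculus for general first order bridge rules, in a logic where the domains are not fixed in advance.

The closest mathematical results concern first order positive inductions [15]. These close in finitely many steps on $\omega$-categorical structures (an observation of Gurevich, see [3, Section 4]), and within $\omega$ steps on recursively saturated ones [1]. Those results do not cover $T$, since a round of $T$ quantifies over all models of a node. Moreover, both converses are false for first order inductions (Example 1), whereas we prove both for p2p systems.

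Our tools are classical. The interchangeability of unmentioned names was used by Levesque [14]. Lemma 3(a) is a form of the resplendency theorem of Barwise and Schlipf [2] and Ressayre [17]. Compressing a recursive type into one sentence, by the theorem of Kleene [13] and Craig and Vaught [6], is also a standard device of that theory. Lemma 6 is in the spirit of the refinement of types in [7].

Section 2 sets up the framework and lists the results we quote. Section 3 proves the main theorem and then treats systems with finitely many constants, their distributed evaluation, and domains of arbitrary size.

## 2 The Framework

We use function-free first order logic with equality. It is convenient to separate the stored tables from the axioms. The tables may be infinite, as are built-in predicates and the relations of constraint databases [12].

**Definition 1 (Data structure)** *A* data structure *is a structure $\mathfrak A$ with nonempty domain $\Delta$, over a signature $\sigma$ of predicates (the* tables*) and constants. We call $\mathfrak A$* countable *if $\Delta$ is countably infinite; in that case all signatures are taken to be computable.*

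Formulas may mention elements of $\Delta$ as *parameters*.

**Definition 2 (p2p system)** *A* system over $\mathfrak A$ *has nodes $1,\dots,n$. Node $i$ has a language $L_i$, which extends $\sigma$ by private predicates, and an $L_i$-theory $DB_i$. There are finitely many rules*
$$\rho:\qquad j_1:b_1(\mathbf x)\wedge\dots\wedge j_k:b_k(\mathbf x)\Rightarrow i:h(\mathbf x),$$
*where $j_1,\dots,j_k,i$ are distinct, $b_l$ is an $L_{j_l}$-formula and $h$ is an $L_i$-formula. The* arity *of $\rho$ is $|\mathbf x|$. The whole system mentions only a finite tuple $\mathbf p$ of parameters.*

The existential variables of [8] are absorbed into the formulas $b_l$. A system is *finite* if every $DB_i$ is finite. For $Z\subseteq\mathbb N$, it is *$Z$-effective* if every $DB_i$ is computably enumerable (c.e.) in $Z$. We omit $Z$ when it is empty.

If $\sigma$ consists only of a set $C\subseteq\Delta$ of constants denoting themselves, and there are no other parameters, we call the system *plain* and write $\mathfrak A=(\Delta,C)$. These are the systems of [8], with finitely many rules. Conversely, every system over a data structure can be written as a plain one, usually with infinite theories. Take $C=\Delta$, give each node a private copy of the tables, and add to its theory all ground literals true in $\mathfrak A$. Thus our lower bounds lie within the framework of [8].

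### 2.1 Semantics

We adopt the extended local semantics of [8], in which a node may be inconsistent. For a theory $\Gamma$ in $L_i$, let $\mathrm{Mod}(\Gamma)$ be the set of $L_i$-expansions of $\mathfrak A$ that satisfy $\Gamma$.

A *state* is a tuple $M=\langle M_1,\dots,M_n\rangle$ of possibly empty sets $M_i\subseteq\mathrm{Mod}(DB_i)$. States are ordered by componentwise inclusion. Node $i$ *knows* $\varphi$ in $M$, written $M_i\models\varphi$, if every member of $M_i$ satisfies $\varphi$. An *instance* is a pair $(\rho,\mathbf a)$ with $\rho$ a rule and $\mathbf a\in\Delta^{|\mathbf x|}$. It is *enabled* in $M$ if $M_{j_l}\models b_l(\mathbf a)$ for all $l$.

**Definition 3 (Model and query answer)** *A state $M$ is a* model *if $M_i\models h(\mathbf a)$ for every enabled instance with head $i:h(\mathbf a)$. The* answer over $M$ *to an $L_i$-formula $Q(\mathbf x)$ is $\{\mathbf a: M_i\models Q(\mathbf a)\}$. The* certain answer *is the intersection of the answers over all models.*

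In [8] answers are restricted to tuples of constants. Our positive results imply their restricted versions, and the counterexamples in Theorem 14 use only constants.

### 2.2 Classical Results

**Definition 4 (Saturation)** *A countable $\mathfrak A$ is* $Z$-saturated *if every finitely satisfiable $Z$-c.e. set of $\sigma$-formulas, in one free variable and with finitely many parameters, is satisfied by an element of $\mathfrak A$. It is* recursively saturated *if this holds for $Z=\emptyset$, and* $\omega$-saturated *if it holds for all $Z$.*

Let $\omega_1^Z$ be the least ordinal that is not the type of a $Z$-computable well-order, and let $\omega_1^{CK}=\omega_1^\emptyset$. We quote four facts.

**(F1)** (Ryll-Nardzewski; see [11].) For countable $\mathfrak A$ the following are equivalent: $\mathfrak A$ is $\omega$-categorical; for each $r$, only finitely many $r$-ary relations are definable without parameters; for each $r$, $\mathrm{Aut}(\mathfrak A)$ has finitely many orbits on $\Delta^r$. In that case $\mathfrak A$ is $\omega$-saturated. Also, for finite $\mathbf p$, the group $\mathrm{Aut}(\mathfrak A,\mathbf p)$ has finitely many orbits on $\Delta^r$, each definable from $\mathbf p$.

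**(F2)** (Kleene [13], Craig and Vaught [6]; see also [4, Theorems 1.4 and 2.8].) For every c.e. theory $\Gamma$ in a finite language there is a sentence $\psi$, with additional predicates, such that an infinite structure satisfies $\Gamma$ if and only if it expands to a model of $\psi$.

**(F3)** (Spector [20], relativised.) Let $\Psi$ be a monotone operator on subsets of $\mathbb N$ such that the relation $e\in\Psi(F)$ is $\Pi^1_1$ in $Z$. Then the iteration of $\Psi$ from $\emptyset$ is stationary from stage $\omega_1^Z$ on.

**(F4)** (Harrison [10], relativised, and Kleene; see [19].) There is a $Z$-computable linear order on $\mathbb N$ whose well-founded part has type $\omega_1^Z$. There is a computable relation on $\mathbb N$ whose well-founded part is $\Pi^1_1$-complete, namely the child relation on the disjoint union of all primitive recursive trees.

## 3 Convergence to the Certain Answers

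We first recall the operator of [8]. We then prove two upper bounds, followed by the constructions that match them.

**Definition 5 (Consequence operator and closure ordinal)** *The set $T(M)_i$ consists of the members of $M_i$ that satisfy the heads of all instances with target $i$ enabled in $M$. Put $M^0_i=\mathrm{Mod}(DB_i)$ and $M^{\alpha+1}=T(M^\alpha)$, and take intersections at limit ordinals. The* closure ordinal *is the least $\gamma$ with $M^{\gamma+1}=M^\gamma$, and we write $M^\infty$ for this state. The system* attains *$\gamma$ if, in addition, there is an atomic query whose answer over $M^\beta$ differs from its certain answer for every $\beta<\gamma$.*

Thus $M^\omega$ is $T^\omega(M_0)$. For a set $F$ of instances, let $M[F]$ be the largest state in which the heads of the instances in $F$ are known. Let $\Psi(F)$ be the set of instances enabled in $M[F]$. The operator $\Psi$ is monotone, so its stages increase: $F^0=\emptyset$, $F^{\alpha+1}=\Psi(F^\alpha)$, with unions at limits.

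**Lemma 1** *We have $M^\alpha=M[F^\alpha]$ for all $\alpha$. The closure ordinal exists, and it is countable if $\Delta$ is. The state $M^\infty$ is the greatest model, so the certain answer to any query is its answer over $M^\infty$.*

*Proof.* The first claim follows by induction, since $T(M[F])=M[F\cup\Psi(F)]$. The sets $F^\alpha$ increase strictly until they become stationary, which gives the second claim. The models are exactly the states fixed by $T$. A smaller state enables more instances, so $T$ is monotone. By induction, every model is therefore included in every $M^\alpha$. □

This lemma is the part of the argument of [8] that holds in general. The question is at which stage $M^\infty$ is reached.

**Lemma 2** *Let $\mathfrak A$ be arbitrary, and suppose that $\mathrm{Aut}(\mathfrak A,\mathbf p)$ has a finite number $N$ of orbits on $\Delta^r$. A system with parameters $\mathbf p$ and $s$ rules of arity at most $r$ has closure ordinal at most $sN$.*

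*Proof.* Each $g\in\mathrm{Aut}(\mathfrak A,\mathbf p)$ permutes the expansions of $\mathfrak A$. For every formula $\varphi$ of the system, $m\models\varphi(\mathbf a)$ if and only if $gm\models\varphi(g\mathbf a)$. Hence, if $F$ is invariant under the group, so are $M[F]$ and $\Psi(F)$. Every $F^t$ is thus a union of orbits of instances. By projection there are at most $N$ orbits on $\Delta^{r'}$ for each $r'\le r$, so there are at most $sN$ orbits of instances. It follows that $F^{sN+1}=F^{sN}$. □

For the second upper bound we reduce knowledge to classical provability $\vdash$, treating parameters as constant symbols. A *data formula* is a $\sigma$-formula with parameters in $\mathbf p$.

**Lemma 3** *Let $\Gamma$ be a theory and $\varphi(\mathbf x)$ a formula of $L_i$, both with parameters in $\mathbf p$. Assume one of the following:*

*(a) $\mathfrak A$ is countable and $Z$-saturated, and $\Gamma$ is $Z$-c.e.;*

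*(b) $\mathfrak A=(\Delta,C)$ with $\Delta$ infinite and $|\Delta\setminus C|=|\Delta|$, and $L_i$ has countably many predicates.*

*Then $\mathrm{Mod}(\Gamma)\models\varphi(\mathbf a)$ if and only if there is a data formula $\theta$ with $\mathfrak A\models\theta(\mathbf a)$ and $\Gamma\vdash\forall\mathbf x(\theta\to\varphi)$.*

*Proof.* The "if" direction is immediate and holds for every $\mathfrak A$. Suppose there is no such $\theta$. Take fresh constants $\mathbf c$ with values $\mathbf a$. By compactness, $\Gamma'=\Gamma\cup\{\neg\varphi(\mathbf c)\}$ is consistent with the complete theory $\mathrm{Th}(\mathfrak A,\mathbf p,\mathbf a)$. We must expand $(\mathfrak A,\mathbf p,\mathbf a)$ to a model of $\Gamma'$.

(a) We extend $\Gamma'$ one sentence at a time. We keep a finite list $\mathbf e$ of constants with values in $\Delta$, initially $\mathbf p\mathbf c$, and maintain that $\Gamma'\cup\mathrm{Th}(\mathfrak A,\mathbf e)$ is consistent. Three kinds of steps are interleaved so that every task is eventually performed.

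1. Name an element of $\Delta$ by a fresh constant. This preserves consistency, since the existential closure of any formula true of that element is already in $\mathrm{Th}(\mathfrak A,\mathbf e)$.
2. Add a given sentence or its negation, whichever preserves consistency.
3. Provide a witness for a sentence $\exists x\chi(x)\in\Gamma'$, as follows.

Let $P$ be the set of formulas $\theta(x)$ over $\sigma$ and $\mathbf e$ with $\Gamma'\vdash\forall x(\chi\to\theta)$. It is $Z$-c.e. and closed under conjunction. For $\theta\in P$ we have $\Gamma'\vdash\exists x\theta$, so $\exists x\theta$ is true in $(\mathfrak A,\mathbf e)$. By saturation, some $b$ satisfies all of $P$. Add a fresh constant $e$ with value $b$, and the sentence $\chi(e)$. If consistency were lost, then $\Gamma'\vdash\chi(e)\to\neg\theta(e)$ for some $\theta(x)$ over $\sigma$ and $\mathbf e$ that is true of $b$. Since $e$ is fresh, $\neg\theta\in P$, a contradiction.

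The union is a complete consistent theory with witnesses, and it contains every $\mathrm{Th}(\mathfrak A,\mathbf e)$. Sending each constant to its value identifies the canonical model of this theory with the required expansion.

(b) The theory $\Gamma'\cup\mathrm{Th}(\mathfrak A,\mathbf p,\mathbf a)$ has an infinite model. By compactness and the Löwenheim–Skolem theorem, it has a model of size $|\Delta|$ in which $|\Delta|$ elements are denoted by no constant. Its constants satisfy the same equalities as in $(\mathfrak A,\mathbf p,\mathbf a)$. So there is a bijection onto $\Delta$ that respects all constants, and it transports the model to the required expansion. □

Define theories $\Gamma_i^t$ as follows. Start with $\Gamma^0_i=DB_i$. Obtain $\Gamma_i^{t+1}$ from $\Gamma_i^t$ by adding $\forall\mathbf x(\theta\to h)$ for every rule with target $i$ and every data formula $\theta$ such that
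$$\Gamma^t_{j_l}\vdash\forall\mathbf x(\theta\to b_l)\qquad(l=1,\dots,k).\tag{1}$$
Let $\Gamma_i^\omega=\bigcup_t\Gamma^t_i$. These theories do not depend on the contents of the tables.

**Lemma 4** *For every $\mathfrak A$ we have $M^\omega_i\models\Gamma_i^\omega$. If (a) of Lemma 3 holds for all $DB_i$ with the same $Z$, or (b) holds for all $L_i$, then $M_i^\infty=M_i^\omega=\mathrm{Mod}(\Gamma_i^\omega)$.*

*Proof.* Suppose that $M^t_j\models\Gamma_j^t$ for all $j$. If $\theta$ satisfies (1) and $\mathfrak A\models\theta(\mathbf a)$, then $(\rho,\mathbf a)$ is enabled in $M^t$. Hence $M_i^{t+1}\models\Gamma_i^{t+1}$, and the first claim follows by induction.

In case (a) the theories $\Gamma^t_i$ are $Z$-c.e. uniformly in $t$. So in both cases Lemma 3 applies to $\Gamma_i^t$ for all $t\le\omega$.

Assume that $M_j^t=\mathrm{Mod}(\Gamma_j^t)$ for all $j$, and let $(\rho,\mathbf a)$ be enabled in $M^t$. Lemma 3 gives a data formula for each conjunct of the body. The conjunction $\theta$ of these formulas is true of $\mathbf a$ and satisfies (1). For finite $t$, this shows that $\mathrm{Mod}(\Gamma_i^{t+1})\models h(\mathbf a)$, so $M_i^{t+1}=\mathrm{Mod}(\Gamma_i^{t+1})$. By induction and intersection, $M_i^\omega=\mathrm{Mod}(\Gamma_i^\omega)$.

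Now take $t=\omega$. Proofs are finite, so (1) already holds at some finite stage. Therefore $\forall\mathbf x(\theta\to h)\in\Gamma_i^\omega$, and $M^\omega_i\models h(\mathbf a)$. Thus $M^\omega$ is a model. □

We turn to lower bounds. Let $X$ be a predicate of arity $|\mathbf x|$. Let $\Theta$ be a set of formulas $\theta(\mathbf x,\mathbf y)$ over $\sigma\cup\{X\}$, with finitely many parameters in all, in which $X$ occurs only positively. The tuple $\mathbf y$ may be empty. Then $\Theta$ defines a monotone operator
$$\Phi(S)=\{\mathbf a:\text{for every }\mathbf b\text{ there is }\theta\in\Theta\text{ with }(\mathfrak A,S)\models\theta(\mathbf a,\mathbf b)\}.$$
Its stages are $S_0=\emptyset$ and $S_{\beta+1}=\Phi(S_\beta)$, with unions at limits. The *height* of $\Theta$ is the least $\eta$ with $S_{\eta+1}=S_\eta$.

For $s\ge2$, the *ring* $R_s(\Theta)$ is the following system with $s$ nodes. Node 1 has private predicates $X_1=X$, $W$ and $B$, and the axioms
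$$\forall\mathbf x\mathbf y\,(\theta\to W(\mathbf x,\mathbf y))\quad(\theta\in\Theta),\qquad\qquad\forall\mathbf x\,\bigl((\forall\mathbf y\,W(\mathbf x,\mathbf y))\to B(\mathbf x)\bigr).$$
Each node $j\ge2$ has one private predicate $X_j$ and no axioms. Reading $s+1$ as $1$, the rules are
$$1:B(\mathbf x)\Rightarrow2:X_2(\mathbf x),\qquad\qquad j:X_j(\mathbf x)\Rightarrow j+1:X_{j+1}(\mathbf x)\quad(2\le j\le s).$$
Products below are ordinal products, so $s\cdot(\lambda+t)=\lambda+st$ for a limit $\lambda$ and finite $t$.

**Lemma 5** *If $\Theta$ has height $\eta$, then $R_s(\Theta)$ attains $s\cdot\eta$. At stage $s\cdot\beta+u$, with $u<s$, the set $S_\beta$ is the least interpretation of $X$ at node 1.*

*Proof.* Let $[U_1,\dots,U_s]$ be the state whose $j$th component consists of the members of $\mathrm{Mod}(DB_j)$ with $X_j\supseteq U_j$. By positivity, all members of the first component have $B\supseteq\Phi(U_1)$. One member has $X=U_1$ and $B=\Phi(U_1)$: interpret $W$ by the disjunction of $\Theta$.

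So in this state node $j$ knows $X_j$ exactly on $U_j$, and node 1 knows $B$ exactly on $\Phi(U_1)$. Consequently $T$ adds $\Phi(U_1)$ to $U_2$, and adds $U_j$ to $U_{j+1}$ for $2\le j\le s$.

By transfinite induction, $M^{s\cdot\beta}=[S_\beta,\dots,S_\beta]$, and the next $s$ rounds replace $S_\beta$ by $S_{\beta+1}$ at the nodes $2,\dots,s,1$ in turn. Each of these rounds changes the state if $\beta<\eta$, and none does if $\beta=\eta$. The answer to $X(\mathbf x)$ at node 1 is incomplete before stage $s\cdot\eta$. □

**Lemma 6** *If $\mathfrak A$ is countable and not $\omega$-categorical, then some c.e. set $\Theta$ has height $\omega$.*

*Proof.* By (F1), for some $r$ there are infinitely many definable $r$-ary relations. List computably all parameter-free $\sigma$-formulas $\varphi_0,\varphi_1,\dots$ in $r$ given variables, and put
$$\delta_k(\mathbf v,\mathbf v')=\bigvee_{l<k}\neg\bigl(\varphi_l(\mathbf v)\leftrightarrow\varphi_l(\mathbf v')\bigr).$$
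These formulas define relations $\emptyset=D_0\subseteq D_1\subseteq\cdots$ of arity $2r$. Suppose that the chain were constant from $k$ on. Then tuples agreeing on $\varphi_0,\dots,\varphi_{k-1}$ would agree on every formula, and at most $2^{2^k}$ relations of arity $r$ would be definable. So the chain has infinitely many distinct members $\emptyset=E_0\subsetneq E_1\subsetneq\cdots$.

With $|\mathbf x|=2r$, let $\Theta$ consist of the formulas
$$\delta_{k+1}(\mathbf x)\wedge\forall\mathbf u\,(\delta_k(\mathbf u)\to X(\mathbf u))\qquad(k\in\mathbb N).$$
Then $\Phi(S)=\bigcup\{D_{k+1}:D_k\subseteq S\}$. Taking the last $k$ with $D_k=E_t$ shows that $\Phi(E_t)=E_{t+1}$. Hence $S_t=E_t$ for finite $t$, and $S_\omega=\bigcup_kD_k$ is a fixpoint. □

The next lemma shows that a single omitted type is enough to simulate induction along any computable relation.

**Lemma 7** *If $\mathfrak A$ is countable and not $Z$-saturated, there is a surjection $\nu:\Delta\to\mathbb N$ with the following property. For every $Z$-computable relation $\prec$ on $\mathbb N$ there is a $Z$-c.e. set $\Theta$ whose stages are $S_\beta=\nu^{-1}(J_\beta)$. Here $J_\beta$ is the set of elements of rank less than $\beta$ in the well-founded part of $\prec$.*

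*Proof.* Let $\pi_0(x),\pi_1(x),\dots$ be a $Z$-computable list of a finitely satisfiable set of formulas, with finitely many parameters, that no element satisfies. The formulas
$$\delta_k(x)=\neg\pi_k(x)\wedge\bigwedge_{l<k}\pi_l(x)$$
partition $\Delta$ into cells. By finite satisfiability, infinitely many cells are nonempty. Let $\nu(a)=j$ if $a$ lies in the $j$th nonempty cell, counting from 0. Then $\nu$ is onto.

We need not decide which cells are empty, because formulas can count them. For $j\le k$, let $\nu_{j,k}(x)$ say that $\delta_k(x)$ holds and that exactly $j$ of the sentences $\exists u\,\delta_l(u)$, $l<k$, are true. These formulas are $Z$-computable from $j$ and $k$. We have $\nu(a)=j$ if and only if $\nu_{j,k}(a)$ holds for some $k$.

Let $\Theta$ consist of $X(y)$ and all formulas $\nu_{j,k}(x)\wedge\nu_{j',k'}(y)$ with $j'\not\prec j$. Then
$$\Phi(S)=\{a:\text{every }b\text{ with }\nu(b)\prec\nu(a)\text{ is in }S\}.$$
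Since $\nu$ is onto, $\Phi(\nu^{-1}(J))=\nu^{-1}(\{j:\text{every }j'\prec j\text{ is in }J\})$. The claim follows by induction on $\beta$. □

**Lemma 8** *Let $\Delta$ be infinite. Every effective system with finite languages can be replaced by a finite system with the same nodes, rules and closure ordinal, and with the same answers at every stage to all queries in the original languages.*

*Proof.* Replace each $DB_i$ by the sentence $\psi_i$ given by (F2), with new private predicates. The rules do not mention these predicates. For every $F$, the new $M[F]_i$ therefore consists of all expansions satisfying $\psi_i$ of members of the old $M[F]_i$. Every old member has such an expansion. Hence the old and new states determine each other and know the same sentences of the original languages. In particular $\Psi$ is unchanged, and Lemma 1 gives the result. □

We can now prove the main theorem.

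**Theorem 9 (Trichotomy)** *Let $\mathfrak A$ be a countable data structure and let $Z\subseteq\mathbb N$. The closure ordinals of the $Z$-effective systems over $\mathfrak A$ are as follows.*

1. *If $\mathfrak A$ is $\omega$-categorical, they are exactly the finite ordinals.*
2. *If $\mathfrak A$ is $Z$-saturated but not $\omega$-categorical, they are exactly the ordinals $\le\omega$.*
3. *If $\mathfrak A$ is not $Z$-saturated, they include all ordinals $\le\omega_1^Z$. If $\mathfrak A$ is also $Z$-computable, there are no others.*

*Each ordinal listed is attained by a $Z$-effective two-node system, which can be taken finite if $\sigma$ is finite and $Z=\emptyset$. In particular, for finite $\sigma$, the state $M^\omega$ gives the certain answers of all finite systems over $\mathfrak A$ if and only if $\mathfrak A$ is recursively saturated.*

*Proof.* *Upper bounds.* Case 1 follows from (F1) and Lemma 2, and case 2 from Lemma 4.

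In case 3, let $\mathfrak A$ be $Z$-computable with $\Delta=\mathbb N$, and code instances by numbers. Represent an expansion of $\mathfrak A$ by the set of sentences with parameters that are true in it. Being such a set is arithmetical in $Z$, by Tarski's truth conditions. An instance $(\rho,\mathbf a)$ belongs to $\Psi(F)$ exactly when, for each $l$, every such set that contains $DB_{j_l}$ and the heads in $F$ with target $j_l$ also contains $b_l(\mathbf a)$. This condition is $\Pi^1_1$ in $Z$. Now apply (F3) and Lemma 1.

*Finite ordinals.* Place nullary predicates $P_0,\dots,P_t$ alternately at two nodes. Take the axiom $P_0$ and a rule from each $P_k$ to $P_{k+1}$. This system attains $t$ over any $\mathfrak A$.

*The ordinal $\omega$ in case 2.* Lemmas 5 and 6 give a two-node ring that attains $2\cdot\omega=\omega$.

*Infinite ordinals in case 3.* Let $\omega\le\alpha<\omega_1^Z$, and apply Lemma 7 to a $Z$-computable well-order of $\mathbb N$ of type $\alpha$. The resulting $\Theta$ has height $\alpha$, so $R_2(\Theta)$ attains $2\cdot\alpha$.

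Moreover, $S_\beta=\Delta$ exactly when $\beta\ge\alpha$. By Lemma 5, node 1 first knows $\forall x\,X(x)$ at stage $2\cdot\alpha$. Adding the rule $1:\forall x\,X(x)\Rightarrow2:G$, with a new nullary predicate $G$, gives a system that attains $2\cdot\alpha+1$. Every infinite ordinal below $\omega_1^Z$ has one of these two forms. The linear order in (F4) yields a set $\Theta$ of height $\omega_1^Z$, and its ring attains $2\cdot\omega_1^Z=\omega_1^Z$.

All these systems have finitely many private predicates. If $\sigma$ is finite and $Z=\emptyset$, Lemma 8 makes them finite. □

When the theories are unrestricted, the classification needs no computability assumption on the tables.

**Corollary 10** *Let $\mathfrak A$ be countable. The closure ordinals of arbitrary systems over $\mathfrak A$ are exactly the finite ordinals if $\mathfrak A$ is $\omega$-categorical, exactly the ordinals $\le\omega$ if it is $\omega$-saturated but not $\omega$-categorical, and exactly the countable ordinals otherwise.*

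*Proof.* Every system is $Z$-effective for some $Z$, which gives the first two cases. In the third, let $\gamma$ be countable. Choose $Z$ that computes both a type witnessing the failure of saturation and a well-order of type at least $\gamma$, and apply Theorem 9. Lemma 1 gives the upper bound. □

*Example 1.* Take $Z=\emptyset$. The order $(\mathbb Q,<)$ with finitely many finite tables falls under case 1. The disjoint union of countably infinitely many copies of $(\mathbb Z,\mathrm{succ})$ falls under case 2. A single copy falls under case 3, and so does $(\mathbb N,<)$.

Now let $\mathfrak A$ be an equivalence relation with exactly one class of each positive finite size and no other classes. Formulas with $k$ variables cannot distinguish classes of size at least $k$, so they define only finitely many relations. The finite stages of a first order positive induction are definable with a bounded number of variables. Hence every such induction on $\mathfrak A$ closes in finitely many steps. But $\mathfrak A$ omits the type of an element with an infinite class. By Theorem 9, finite two-node systems over $\mathfrak A$ attain every ordinal $\le\omega_1^{CK}$.

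Recursive saturation also separates two very different behaviours of query answering.

**Theorem 11 (Complexity of query answering)** *Let $\mathfrak A$ be countable with finite signature. If $\mathfrak A$ is recursively saturated, the certain answer to any query in any finite system is defined in $\mathfrak A$ by a c.e. disjunction of $\sigma$-formulas, obtained from the system and the query alone. Otherwise there is one finite two-node system over $\mathfrak A$, with atomic rules, for which answering Boolean conjunctive queries is $\Pi^1_1$-hard.*

*Proof.* For the first claim, include the parameters of the query $Q$ in $\mathbf p$. By Lemmas 1, 3 and 4, we may take all data formulas $\theta$ with $\Gamma_i^\omega\vdash\forall\mathbf x(\theta\to Q)$.

For the second, apply Lemma 7 to a computable $\prec$ with $\Pi^1_1$-complete well-founded part $J$. To node 1 of $R_2(\Theta)$ add the universal closures of all formulas
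$$\nu_{0,k}(x)\to\mathit{Zero}(x),\qquad\nu_{j,k}(x)\wedge\nu_{j+1,k'}(y)\to\mathit{Succ}(x,y).$$
Add two rules copying these predicates to $\mathit{Zero}_2$ and $\mathit{Succ}_2$ at node 2. Then $M_2^\infty$ has a least member, in which
$$X_2=\nu^{-1}(J),\qquad \mathit{Zero}_2=\nu^{-1}(0),\qquad \mathit{Succ}_2=\{(a,b):\nu(b)=\nu(a)+1\}.$$
A conjunctive query is certain exactly when it holds in this member. So
$$\exists x_0\dots x_j\,\Bigl(\mathit{Zero}_2(x_0)\wedge\bigwedge_{l<j}\mathit{Succ}_2(x_l,x_{l+1})\wedge X_2(x_j)\Bigr)$$
is certain if and only if $j\in J$. Lemma 8 makes the system finite. □

### 3.1 Computation with Finitely Many Constants

In case 1 of the trichotomy we can give the exact worst-case number of rounds. The same argument covers every plain system that mentions finitely many constants, even if $C$ and $\Delta$ are infinite. Such a system may have uncountably many local models, and a rule such as $1:\neg P(x)\Rightarrow2:Q(x)$ may transfer infinitely many tuples.

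**Theorem 12 (Number of rounds)**

1. *Let $\mathfrak A$ be countable and $\omega$-categorical, or a set of any size with empty signature. Let $N$ be the number of orbits of $\mathrm{Aut}(\mathfrak A,\mathbf p)$ on $\Delta^r$, and let $s\ge2$. The largest closure ordinal of a system with parameters in $\mathbf p$ and $s$ rules of arity at most $r$ is exactly $sN$. It is attained by a finite system.*
2. *A plain system that mentions $d$ constants and has $s$ rules of arity at most $r$ has closure ordinal at most $s(d+r)^r$. For infinite $\Delta$ and $s\ge2$, the exact worst case is $s\sum_{k=0}^r\binom rk d^{\,r-k}\mathrm{Bell}(k)$, where $\mathrm{Bell}(k)$ counts the partitions of a $k$-element set.*

*Proof.* (1) The upper bound is Lemma 2. The orbits are defined by data formulas $\tau_1,\dots,\tau_N$. This follows from (F1) in the first case; in the second, an orbit is given by the equalities among $\mathbf x$ and $\mathbf p$. Let $\Theta$ consist of the $N$ formulas
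$$\tau_k(\mathbf x)\wedge\forall\mathbf u\,\Bigl(\bigl(\textstyle\bigvee_{l<k}\tau_l(\mathbf u)\bigr)\to X(\mathbf u)\Bigr).$$
For $t\le N$, the stage $S_t$ is the union of the first $t$ orbits. So $\Theta$ has height $N$, and the finite system $R_s(\Theta)$ attains $sN$.

(2) Forgetting the constants that are not mentioned does not change the stages. We obtain a system with empty signature and $d$ parameters. An orbit is determined by saying, for each position, whether it equals a given parameter, equals a given earlier position, or is new. Hence $N\le(d+r)^r$, and Lemma 2 applies.

For infinite $\Delta$, we count the orbits by choosing the $k$ positions that are not parameters, a partition of these positions, and a parameter for each other position. Part (1) then gives the formula. □

### 3.2 A Distributed Algorithm for Finite Plain Systems

The orbits also give finite descriptions of the data that migrate. Consider a finite plain system with $s$ rules, each of arity at most $r$ and with at most $k$ sources. Assume that the nodes share the list of the $d$ constants mentioned, and put $N=(d+r)^r$.

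Each node $j$ keeps a finite theory $\Gamma_j$, initially $DB_j$. For each conjunct $j:b(\mathbf x)$ of a rule $\rho$, and each equality formula $\tau(\mathbf x)$ describing an orbit, it tests whether
$$\mathrm{Mod}(\Gamma_j)\models\forall\mathbf x(\tau\to b).$$
The first time the test succeeds, it sends $(\rho,\tau)$ to the target of $\rho$. Once the target has received this message from all sources of $\rho$, it adds $\forall\mathbf x(\tau\to h)$ to its theory and repeats its own tests.

**Proposition 13** *Given a procedure for these local entailment tests, every execution that eventually processes all messages stops after at most $ksN$ messages and $ksN(sN+1)$ tests. At that point $\mathrm{Mod}(\Gamma_j)=M_j^\infty$ for all $j$.*

*Proof.* There are at most $ksN$ pairs of a conjunct and an orbit. Each causes at most one message. Each is tested initially and after each of the at most $sN$ changes to its node's theory.

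Since $M^\infty$ is a model, $M_j^\infty\models\Gamma_j$ holds throughout. By the invariance shown in Lemma 2, if $\mathrm{Mod}(\Gamma_j)\models b(\mathbf a)$, then the test for the orbit of $\mathbf a$ succeeds. So on termination the head of every enabled instance is known. The final state is then a model, and Lemma 1 shows that it equals $M^\infty$. □

For bounded arity, query answering in finite plain systems thus reduces to polynomially many entailment tests at single nodes. It is decidable whenever local entailment over $\Delta$ is decidable for the sentences involved.

### 3.3 Plain p2p Systems over Arbitrary Domains

We return to the setting of [8], with arbitrary theories and sets $C\subseteq\Delta$ of any size.

**Theorem 14 (Validity of the $\omega$-characterisation)** *Fix $C\subseteq\Delta$, and consider plain systems with countably many predicates. The state $M^\omega$ gives the certain answers of all such systems if and only if $C$ is finite or $|\Delta\setminus C|\ge|C|$. Otherwise, for every ordinal $\alpha$ of cardinality at most $|C|$, some two-node system with two atomic rules has a certain ground atom that is not known at stage $\alpha$.*

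*Proof.* If $C$ is finite, apply Theorem 12. If $C$ is infinite and $|\Delta\setminus C|\ge|C|$, then $|\Delta\setminus C|=|\Delta|$, and Lemma 4 applies.

Now let $\kappa=|C|$ be infinite and $|\Delta\setminus C|<\kappa$. Partition $C$ into sets $C_e$, $e\in C$, each of size $\kappa$. Choose a map $\nu$ on $C$ that sends each $C_e$ onto the ordinals $\le\alpha$. Put $S_\beta=\{c\in C:\nu(c)<\beta\}$. Take the two rules of a two-node ring, let $DB_2$ be empty, and let $DB_1$ consist of:

- $\forall y\,z\,z'\,(\mathit{In}(y,z)\wedge\mathit{In}(y,z')\to z=z')$;
- $\neg\mathit{Lt}(c',c)$, for all $c,c'\in C$ with $\nu(c')\ge\nu(c)$;
- $\bigl(\forall y\,(\mathit{In}(y,e)\wedge\mathit{Lt}(y,c)\to X(y))\bigr)\to B(c)$, for all $c,e\in C$.

Consider a member of $\mathrm{Mod}(DB_1)$ with $X\supseteq S_\beta$. There are fewer than $\kappa$ elements outside $C$, and each is $\mathit{In}$-related to at most one $e$. So for some $e\in C$, every $y$ with $\mathit{In}(y,e)$ lies in $C$. If $\nu(c)\le\beta$, then every such $y$ with $\mathit{Lt}(y,c)$ lies in $S_\beta$. The third axiom gives $B(c)$. Thus $B\supseteq S_{\beta+1}$.

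Conversely, put
$$\mathit{In}=\{(c,e):c\in C_e\},\quad\mathit{Lt}=\{(c',c):\nu(c')<\nu(c)\},\quad X=S_\beta,\quad B=S_{\beta+1}.$$
This interpretation satisfies $DB_1$. Indeed, if $\nu(c)>\beta$, each $C_e$ contains an element $y$ with $\nu(y)=\beta$, which falsifies the premise of the third axiom.

As in Lemma 5, it follows that $M^{2\cdot\beta}=[S_\beta,S_\beta]$ for all $\beta$. Take $c$ with $\nu(c)=\alpha$. Then $X(c)$ is certain, but it is not known at stage $2\cdot\alpha\ge\alpha$. □

One could instead read [8] as letting $\Delta$ range over all supersets of $C$, both for certain answers and for the iteration. Under that reading the $\omega$-characterisation holds for all plain systems with countably many predicates.

For finite $C$ this is Theorem 12. For infinite $C$, suppose that $Q(\mathbf c)$ is certain over all domains, and choose one with $|\Delta\setminus C|=|C|$. Lemmas 3 and 4 give a data formula $\theta$, true of $\mathbf c$ there, with $\Gamma^\omega_i\vdash\forall\mathbf x(\theta\to Q)$. All the structures $(\Delta,C)$ are elementarily equivalent, and $M_i^\omega\models\Gamma_i^\omega$ over each of them. So $Q(\mathbf c)$ is known at stage $\omega$ over every domain. The converse follows from Lemma 1.

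## 4 Conclusions

For systems in the sense of [8] that mention finitely many constants, the $\omega$ rounds can be replaced by a finite number. This number is polynomial for bounded arity, and we have computed its worst case exactly. Over countably infinite stored data, the structure of the data determines which of three behaviours occurs. Finite convergence of all effective systems characterises $\omega$-categoricity, and convergence within $\omega$ rounds characterises recursive saturation. In the remaining case all ordinals up to $\omega_1^{CK}$ occur.

Two questions remain. When the data are neither computable nor recursively saturated, we have not determined how far beyond $\omega_1^{CK}$ the closure ordinals of finite systems can go. It would also be useful to extend the classification to nodes with different domains, linked by the domain relations of [9].
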